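\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newtheorem{result}{Result}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\ti}{{\tilde\imath}}
\newcommand{\tj}{{\tilde\jmath}}
\newcommand{\al}{\alpha}
\newcommand{\dist}{\operatorname{dist}}

\title{\LARGE \bf Identifiability of Lumped Elastic Cables and Nets\\
from One Flight of a Single UAV}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work asks how much of an elastic object can be learned by the quadrotor that carries it. The object is a net of point masses joined by central springs. Its size, graph, masses, smooth spring laws, and initial state are unknown, and each mass may feel an unknown smooth external force, affine in its velocity. We assume that no two masses collide and that the thrust is rough: one of its derivatives fails to be differentiable, in every direction, at a dense set of times. We also assume that the net is connected by springs whose tension is not proportional to their length on any interval. Hooke springs with positive rest length qualify, and the condition cannot be dropped. We prove that exact records of the thrust and position of the quadrotor, over one arbitrarily short flight, single out the net among all connected nets. They determine the graph, the masses, the motion of every mass, and the spring laws on the lengths visited. For compact families of Hooke nets under gravity and viscous drag, an open dense set of the collision-free thrusts gives Lipschitz-stable identification from finitely many position samples.
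\end{abstract}

\section{Introduction and Related Work}
Planning the motion of a deformable object carried by Uncrewed Aerial Vehicles (UAVs) requires a model of that object. Gabellieri, Teeuwen, Shen, and Franchi~\cite{source}, building on~\cite{kotaru,gf}, describe a cable by point masses and Hooke springs, and prove differential flatness for several arrangements of UAVs. To fit the model, they track a marker on every mass. The number of masses, their values, and the rest lengths are set before the fit, which estimates stiffness and drag. They name more complex objects as a next step.

A cable or a net picked up in the field has no markers, and even its structure may be unknown. The signals that remain are the thrust and the position of the UAV. This work gives conditions under which these two signals determine the lumped model and its state. Earlier results fall into four groups.

\subsubsection{Linear networks}
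A scalar mass-spring system that is known to be a chain can be recovered from its response at one end~\cite{gladwell}. For general graphs, different networks share the same linear response~\cite{gmo}. Uniqueness theorems therefore ask for well-placed accessible nodes. A zero forcing set gives the weights of a known graph~\cite{waarde}, and a boundary satisfying a two-points condition gives an unknown graph~\cite{blasten}. A single node meets such conditions only on very special graphs.

\subsubsection{Nonlinear networks}
Nonlinearity is known to help in inverse problems~\cite{klu}. Under genericity assumptions, the full input-output map determines a neural network with a suitable known activation~\cite{albertini,fefferman}. In~\cite{vizuete}, nonlinear edge functions are identified on a known graph with all nodes excited. Closest in spirit is~\cite{vanelli}, where one excited node per source component and one measured node per sink component suffice. There, the graph and the nonlinearities are known, and the conclusion is local and generic in the weights. The number of hidden units is inferred from partial records in~\cite{haehne}.

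\subsubsection{Single experiments}
Analytic systems have universal inputs, which distinguish all states that can be distinguished at all~\cite{sussmann}. With $D$ parameters, $2D+1$ generic experiments do the same~\cite{sontag}. These theorems do not say which models can be distinguished. That one rough path separates the drift from the control terms is the idea behind the deterministic Norris and Doob--Meyer lemmas~\cite{hairer,friz}. We use an elementary form of it.

\subsubsection{Lie brackets on spring networks}
Brackets are propagated from node to node in~\cite{ce,cehr} to verify H\"ormander's condition for a known network. In~\cite{cehr}, a node reaches one new neighbor at a time. In~\cite{ce}, several neighbors on a line are separated when their polynomial potentials are inequivalent. We borrow this propagation and run it on two unknown nets at once. Neighbors are separated by their directions in space, so their springs may be identical.

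The contributions of this work are the following. All concern motions without collisions between masses.
\begin{itemize}
\item One flight under a rough thrust determines any net that is connected by non-proportional springs, among all connected nets (Result~\ref{r:main}). No bound on the size, parametric form of the laws, or genericity is assumed. Unknown smooth forces, affine in the velocity, may act on every node.
\item When every spring is either proportional or non-proportional, this connectivity condition is also necessary (Result~\ref{r:converse}).
\item For Hooke nets under gravity and viscous drag, a rough thrust also gives uniqueness to first order (Result~\ref{r:linear}). On compact families, this yields Lipschitz stability from finitely many samples for an open dense set of thrusts (Result~\ref{r:stable}).
\end{itemize}

\section{Model}\label{sec:model}
A \emph{net} has nodes $\cI=\{1,\dots,n\}$ with masses $m_i>0$, positions $p_i\in\R^3$, and velocities $v_i=\dot p_i$. The spring between $i$ and $j$ exerts on $i$ the force $f_{ij}(p_j-p_i)$, where
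\begin{equation}\label{eq:law}
f_{ij}(d)=\psi_{ij}(\rho)\,d,\qquad \rho=\tfrac12\|d\|^2 .
\end{equation}
The \emph{law} $\psi_{ij}=\psi_{ji}$ is the ratio of tension to length. It is any smooth ($C^\infty$) function on $(0,\infty)$, and $\psi_{ij}=0$ stands for an absent spring. The stiffness matrix
\begin{equation}\label{eq:K}
K_{ij}(d)=Df_{ij}(d)=\psi_{ij}(\rho)I_3+\psi_{ij}'(\rho)\,dd^\top
\end{equation}
is symmetric and even in $d$. It multiplies vectors orthogonal to $d$ by $\psi_{ij}(\rho)$.

A spring is \emph{proportional} if its law is constant, and \emph{non-proportional} if its law is constant on no open interval. The Hooke springs of~\cite{source}, with stiffness $k_{ij}>0$ and rest length $l_{ij}>0$, are non-proportional, since
\begin{equation}\label{eq:hooke}
\psi_{ij}(\rho)=k_{ij}\bigl(1-l_{ij}/\sqrt{2\rho}\bigr).
\end{equation}

A quadrotor is attached at its center of mass to node $1$, and $m_1$ includes its mass. With $u(t)\in\R^3$ its thrust vector in the inertial frame, the dynamics are $\dot v_i=a_i$, where
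\begin{equation}\label{eq:dyn}
m_ia_i=h_i(t,p_i,v_i)+\sum_{j\ne i}f_{ij}(p_j-p_i)+\mathbf{1}_{i=1}\,u .
\end{equation}
Each external force $h_i$ is smooth near the trajectory and affine in $v_i$. It may contain gravity, buoyancy, viscous drag, gusts, a spring to the ground, or the thrust of another UAV when that thrust has this form. With such thrusts for the other UAVs, \eqref{eq:dyn} covers the translational dynamics of the three classes of systems in~\cite{source}.

Fix any $T>0$. A \emph{flight} is a net together with a solution of~\eqref{eq:dyn} on $[0,T]$ such that $p_i(t)\ne p_j(t)$ for all $t$ and all $i\ne j$. Its \emph{data} are the functions $u$ and $p_1$ on $[0,T]$. A flight is \emph{connected} if the springs that exert a nonzero force at some time connect all its nodes. Two flights are \emph{equivalent} if, after a relabeling that fixes node $1$,
\begin{itemize}
\item they have the same nodes, masses, and trajectories;
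\item for each pair of nodes, their laws agree on all the lengths visited;
\item for all $i$ and $t$, their external forces $h_i(t,\cdot,\cdot)$ have the same Taylor series at $(p_i(t),v_i(t))$.
\end{itemize}

A continuous $w:[0,T]\to\R^3$ is \emph{irregular} if there is a dense set of times at which $\xi\cdot w$ is non-differentiable for every $\xi\ne0$. A thrust is \emph{rough} if, for some $r\ge1$, it is of class $C^r$ and $u^{(r)}$ is irregular.

Rough thrusts are dense in every $C^r$. Indeed, let $w$ be a Brownian path in $\R^3$. By Blumenthal's zero-one law, at every rational $t$ the increments $\sqrt N\,(w(t+1/N)-w(t))$ almost surely accumulate at every point of $\R^3$, so $w$ is irregular. Adding any nonzero multiple of its $r$-fold integral to a smooth thrust gives a rough one. For $r\ge2$, a nonvanishing rough thrust is produced by a quadrotor with continuous torques~\cite{mellinger}.

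\section{Identifiability}\label{sec:ident}
We say that a flight is \emph{identifiable} if every connected flight with the same data is equivalent to it. The competing flight may have any number of nodes, any laws, and any external forces allowed in Section~\ref{sec:model}.

\begin{result}\label{r:main}
Consider a flight under a rough thrust, and suppose that the non-proportional springs connect all its nodes. Then the flight is identifiable. Moreover, it is connected, and no distance between two nodes is constant on a time interval.
\end{result}

\textit{Remark} Result~\ref{r:main} applies to cables, branched cables, and meshes with any pattern of loops. The net may be symmetric and may start at rest. If two nets with Hooke springs and viscous drag are compared, equivalence means that the graph, the state, and all masses, stiffnesses, rest lengths, and drag coefficients coincide.

\subsection{Two Lemmas}
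The first lemma allows us to differentiate an identity that is known only along one trajectory. Let $z(t)$ solve
\begin{equation}\label{eq:sys}
\dot z=X(z)+\sum_{s=1}^3w_s(t)Y_s(z),
\end{equation}
where $X,Y_s$ are smooth vector fields and $w$ is irregular. For $t\in(0,T)$, consider all smooth functions $F$, defined near $z(t)$, such that $F(z(\tau))=0$ for all $\tau$ near $t$. Let $\cT(t)$ be the common kernel of their differentials at $z(t)$.

A smooth field $W$ is \emph{tangent on} an open interval $J$ if $W(z(t))\in\cT(t)$ for all $t\in J$. We omit $J$ when $J=(0,T)$. Tangency depends only on the values of $W$ along the trajectory. If $F$ vanishes along the trajectory on $J$ and $W$ is tangent on $J$, then $WF$ vanishes there too. We write $[W,Z]=DZ\,W-DW\,Z$.

\begin{lemma}\label{l:tangent}
(i) If $W(z(t))\in\cT(t)$ for a dense set of $t\in J$, then $W$ is tangent on $J$. (ii) Linear combinations and brackets of fields tangent on $J$ are tangent on $J$. (iii) $X,Y_1,Y_2,Y_3$ are tangent.
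\end{lemma}

\begin{proof}
Let $F$ vanish along the trajectory on an open subinterval of $J$. Claim (i) follows from the continuity of $WF(z(t))$. If $W,Z$ are tangent, then $WZF$ and $ZWF$ vanish along the trajectory on that subinterval, which gives (ii).

For (iii), differentiation in time gives $c(t)+b(t)\cdot w(t)=0$, where $c=XF(z)$ and $b_s=Y_sF(z)$ are $C^1$ in $t$. Hence
\[
b(t_0)\cdot w(t)=-c(t)-\bigl(b(t)-b(t_0)\bigr)\cdot w(t).
\]
The right side is differentiable at $t_0$, because $w$ is continuous. Thus $b(t_0)=0$ for a dense set of $t_0$. It follows that $b=0$, and then $c=0$.
\end{proof}

A complex field is called tangent if its real and imaginary parts are. We extend the dot product bilinearly to $\C^3$ and call $\nu\in\C^3$ \emph{null} if $\nu\cdot\nu=0$. Null vectors have been used in inverse problems since~\cite{calderon}. The second lemma rests on the Wronskian argument for powers of polynomials, see~\cite{newman}.

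\begin{lemma}\label{l:null}
Let $d_1,\dots,d_N\in\R^3$ be nonzero and pairwise non-parallel. Let $b_1,\dots,b_N$ be homogeneous polynomials on $\C^3$ of degree at most two, and let $\kappa\ge N^2$ be an integer. If
\[
\sum_{\al=1}^N(\nu\cdot d_\al)^\kappa\,b_\al(\nu)=0
\]
for all null $\nu$, then each $b_\al$ vanishes at all null vectors. In particular, each linear $b_\al$ is zero.
\end{lemma}

\begin{proof}
Rotate the axes so that no $d_\al$ is parallel to the third one. The multiples of
\[
\nu(\zeta)=\bigl(1-\zeta^2,\ \sqrt{-1}\,(1+\zeta^2),\ 2\zeta\bigr),\quad\zeta\in\C,
\]
are dense among the null vectors and span $\C^3$. The polynomial $Q_\al(\zeta)=\nu(\zeta)\cdot d_\al$ has degree two and discriminant $4\|d_\al\|^2\ne0$. Two of them, $Q_\al$ and $Q_\beta$, have no common root. At such a root, $\nu(\zeta)$ would be a nonzero multiple of the real vector $d_\al\times d_\beta$, which is not null.

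The polynomials $g_\al=Q_\al^\kappa\,b_\al(\nu(\zeta))$ sum to zero. Suppose they are not all zero. Among the nonzero ones, choose a minimal linearly dependent family, of size $L\ge2$. The Wronskians of its subfamilies of size $L-1$ are nonzero multiples of one nonzero polynomial, of degree at most $(L-1)(2\kappa+4)$. This polynomial vanishes to order at least $\kappa-L+2$ at each of the $2L$ roots of the corresponding $Q_\al$. Therefore
\[
2L(\kappa-L+2)\le(L-1)(2\kappa+4),
\]
that is, $\kappa\le L^2-2$. This contradicts $\kappa\ge N^2$.
\end{proof}

\subsection{Proof of Result~\ref{r:main}}
\begin{proof}
Take a second flight with the same data. Let its node set $\tilde\cI$ be disjoint from $\cI$, with the UAV at node $\tilde1$. Its connectedness is used only in step~\ref{st:extra}.

Collect in $z$ the time $t$, the vectors $u,\dots,u^{(r-1)}$, and the positions and velocities of both nets. Then~\eqref{eq:sys} holds with $w=u^{(r)}$, $Y_s=\partial/\partial u_s^{(r-1)}$, and
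\begin{align*}
X=\partial_t&+\sum_{q=0}^{r-2}u^{(q+1)}\cdot\partial_{u^{(q)}}\\
&+\sum_{\al\in\cI\cup\tilde\cI}\bigl(v_\al\cdot\partial_{p_\al}+a_\al\cdot\partial_{v_\al}\bigr).
\end{align*}
For $j\in\cI$, $\tj\in\tilde\cI$, and a constant vector $\xi$, put
\[
V^j_\xi=\xi\cdot(\partial_{v_j}+\partial_{v_\tj}),\qquad
P^j_\xi=\xi\cdot(\partial_{p_j}+\partial_{p_\tj}).
\]
We say that $j$ is \emph{matched} with $\tj$ if $p_j=p_\tj$ on $[0,T]$ and every $V^j_\xi$ is tangent. In that case $v_j-v_\tj$ and $a_j-a_\tj$ also vanish along the trajectory.

\begin{enumerate}
\item\label{st:base} \emph{Node $1$ is matched.} Bracketing the $Y_s$ with $X$ a total of $r$ times shows that $\xi\cdot(\partial_{v_1}/m_1+\partial_{v_{\tilde1}}/m_{\tilde1})$ is tangent. Applying this field to $v_1-v_{\tilde1}$ gives $m_1=m_{\tilde1}$. Hence $1$ is matched with $\tilde1$.

\item\label{st:fields} \emph{Fields generated by a matched node.} Let $j$ be matched with $\tj$. Along the trajectory, any tangent field has equal components on $\partial_{v_j}$ and $\partial_{v_\tj}$, as one sees by applying it to $v_j-v_\tj$. Since every $V^j_\xi$ is tangent, \emph{deleting these two components leaves a tangent field}. Deleting them from $[V^j_\xi,X]$ shows that $P^j_\xi$ is tangent.

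Let $\cJ=(\cI\cup\tilde\cI)\setminus\{j,\tj\}$. For $\al\in\cJ\cap\cI$, put $d_\al=p_j-p_\al$, $\psi_\al=\psi_{\al j}$, and $K_\al=K_{\al j}(d_\al)$. For $\al\in\cJ\cap\tilde\cI$, use $\tj$ in place of $j$. Set $\rho_\al=\|d_\al\|^2/2$. To a family $\varphi=(\varphi_\al)$ of smooth functions on $\R^3\setminus\{0\}$, associate
\[
W_\varphi=\sum_{\al\in\cJ}\nabla\varphi_\al(d_\al)\cdot\partial_{v_\al}.
\]
By~\eqref{eq:K}, the deletion turns $[P^j_\xi,X]$ into $W_\varphi$ with
\begin{equation}\label{eq:seed}
\varphi_\al(d)=(\xi\cdot d)\,\psi_\al(\rho)/m_\al .
\end{equation}
For any $\varphi$, direct computation gives
\begin{align}
[P^j_\xi,W_\varphi]&=W_{\xi\cdot\nabla\varphi},\label{eq:der}\\
[W_\varphi,X]&=\sum_{\al\in\cJ}\bigl(\nabla\varphi_\al\cdot\partial_{p_\al}+\eta_\al\cdot\partial_{v_\al}\bigr),\label{eq:hor}
\end{align}
where $\eta_\al=m_\al^{-1}(\partial_vh_\al)\nabla\varphi_\al-\nabla^2\varphi_\al\,\dot d_\al$ and $\dot d_\al=Xd_\al$. Since $\partial_vh_\al$ does not depend on the velocities, one more bracket gives
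\begin{equation}\label{eq:sym}
[W_\varphi,[W_\varphi,X]]=W_{\nabla\varphi\cdot\nabla\varphi}.
\end{equation}
Up to sign, this is the symmetric product of~\cite{lewis}.

\item\label{st:null} \emph{Null directions.} Let $q\ge1$ be an integer and let $A=(A_\al)$ be real smooth functions of $\rho$. Call the pair $(q,A)$ \emph{available} if $W_\varphi$, with $\varphi_\al(d)=(\nu\cdot d)^qA_\al(\rho)$, is tangent for every null $\nu$. We have
\begin{align}
\nabla\varphi_\al&=(\nu\cdot d)^{q-1}B_\al\nu,\nonumber\\
B_\al&=qA_\al I_3+A_\al'\,dd^\top .\label{eq:B}
\end{align}
The eigenvalues of $B_\al$ are $qA_\al$ (twice) and $qA_\al+2\rho A_\al'$. By~\eqref{eq:seed}, the pair $(1,(\psi_\al/m_\al))$ is available. Using $\nu\cdot\nu=0$ in~\eqref{eq:der} and~\eqref{eq:sym}, we see that availability is preserved by
\begin{align}
(q,A)&\mapsto(q+1,\ A'),\label{eq:op1}\\
(q,A)&\mapsto\bigl(2q,\ 2A'(qA+\rho A')\bigr).\label{eq:op2}
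\end{align}

Let $i\in\cI$ be joined to $j$ by a non-proportional spring, and let $R\subset(0,\infty)$ be an open interval. We claim that some available pair has $q>|\cJ|^2$ and $B_i$ invertible for $\rho$ in an open subinterval of $R$.

First we find an available pair with $q>|\cJ|^2$ and $A_i$ nonconstant on $R$. If $\psi_i$ is not a polynomial on $R$, iterate~\eqref{eq:op1}. Otherwise, $\psi_i$ has degree at least one, and we iterate~\eqref{eq:op2}. That rule turns a leading term $c\rho^s$, with $s\ge1$, into $2s(q+s)c^2\rho^{2s-1}$, so $A_i$ stays nonconstant.

Shrink $R$ so that $A_i$ and $A_i'$ have no zeros. If $qA_i+2\rho A_i'$ is not identically zero, the claim follows. If it is, differentiation gives $(q+1)A_i'+2\rho A_i''=-A_i'\ne0$, and the pair $(q+1,A')$ proves the claim.

\item\label{st:times} \emph{Choice of a time interval.} No $\rho_\al$ is constant on a time interval. Otherwise, applying $P^j_\xi$ would give $\xi\cdot d_\al=0$ for all $\xi$. Likewise, if $d_\al\times d_\beta$ vanishes on an interval, applying $P^j_\xi$ gives $\xi\times(d_\beta-d_\al)=0$, so $d_\al=d_\beta$ there.

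By the first fact and step~\ref{st:null}, every open time interval contains an open interval $J$ on which $B_i$ is invertible, for some available pair with $q>|\cJ|^2$. By the second, we can shrink $J$ so that any two vectors $d_\al,d_\beta$ are either equal throughout $J$ or non-parallel throughout $J$. Group the nodes of $\cJ$ into classes with equal $d_\al$ on $J$. As there are no collisions, a class has at most one node from each net.

\item\label{st:sep} \emph{Separation of node $i$.} Fix $t\in J$. Let $\lambda$ be a covector that annihilates $\cT(t)$, with components $\lambda_\al$ on $dv_\al$. By~\eqref{eq:B},
\[
\sum_{\al\in\cJ}(\nu\cdot d_\al)^{q-1}\,(\nu\cdot B_\al\lambda_\al)=0
\]
for all null $\nu$. Lemma~\ref{l:null} gives $\sum_{\al\in\mathcal C}B_\al\lambda_\al=0$, where $\mathcal C$ is the class of $i$. Since $t$ and $\lambda$ were arbitrary,
\begin{equation}\label{eq:class}
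\sum_{\al\in\mathcal C}(B_\al\xi)\cdot\partial_{v_\al}
\quad\text{is tangent on }J .
\end{equation}

Suppose that $\mathcal C=\{i\}$. Then every $\xi\cdot\partial_{v_i}$ is tangent on $J$. Applying $[\xi\cdot\partial_{v_i},X]$ to $a_j-a_\tj$ gives $K_i=0$ on $J$. Thus $\psi_i$ vanishes on the nondegenerate interval $\rho_i(J)$, a contradiction.

Hence $\mathcal C=\{i,\ti\}$ with $\ti\in\tilde\cI$, and $p_i=p_\ti$ on $J$. Applying~\eqref{eq:class} to $v_i-v_\ti$ gives $B_i=B_\ti$ on $J$. As $B_i$ is invertible, every $\xi\cdot(\partial_{v_i}+\partial_{v_\ti})$ is tangent on $J$.

\item\label{st:all} \emph{Every node of $\cI$ is matched.} The intervals $J$ have a dense union. The finitely many sets $\{t:p_i(t)=p_\al(t)\}$, $\al\in\tilde\cI$, are closed and disjoint, and by step~\ref{st:sep} they cover $[0,T]$. One of them is therefore all of $[0,T]$, so $\ti$ does not depend on $J$. By Lemma~\ref{l:tangent}(i), $i$ is matched with $\ti$. Starting from node $1$ and following non-proportional springs, we match all of $\cI$. The map $i\mapsto\ti$ is injective, because the $p_i$ are distinct.

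Step~\ref{st:times} now applies to every $j$. No distance is constant on an interval, so each non-proportional spring exerts a force at some time. Taking the second flight to be a copy of the first proves the last sentence of the Result.

\item\label{st:param} \emph{Masses and laws.} For any $i\ne j$ in $\cI$, apply $P^j_\xi$ to $a_i-a_\ti$. This gives $K_{ij}/m_i=K_{\ti\tj}/m_\ti$, and hence
\begin{equation}\label{eq:ratio}
\psi_{ij}/m_i=\psi_{\ti\tj}/m_\ti
\end{equation}
on the lengths visited. The same holds with $i$ and $j$ exchanged. Thus $m_\ti/m_i=m_\tj/m_j$ across every spring that exerts a force at some time. By step~\ref{st:base} and connectedness, matched masses are equal. By~\eqref{eq:ratio}, so are the laws on the lengths visited.

\item\label{st:extra} \emph{There are no other nodes.} Let $\cH$ be the set of unmatched nodes of $\tilde\cI$, and fix $j\in\cI$. Delete from $[P^j_\xi,X]$ the components of all matched pairs. This leaves the tangent field
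\[
W=\sum_{\al\in\cH}m_\al^{-1}(K_\al\xi)\cdot\partial_{v_\al}.
\]
Applying $[W,X]$ to $a_\tj-a_j$ and using~\eqref{eq:hor}, we find
\[
\sum_{\al\in\cH}m_\al^{-1}K_\al^2\,\xi=0 .
\]
Take $\xi$ real and multiply by $\xi^\top$. Since the $K_\al$ are symmetric, they all vanish along the trajectory. No force is therefore exchanged between $\cH$ and the matched nodes. The second flight is connected, so $\cH$ is empty.

Finally, by~\eqref{eq:dyn}, $h_i(t,p_i,v_i)-h_\ti(t,p_\ti,v_\ti)$ vanishes along the trajectory. Applying $P^i_\xi$ and $V^i_\xi$ repeatedly gives the equality of the Taylor series.
\end{enumerate}
\end{proof}

\textit{Remark} The affine dependence of $h_i$ on the velocity enters only through~\eqref{eq:sym}, which is needed only for laws that are polynomial on some interval. The Hooke law~\eqref{eq:hooke} is not. For a net connected by Hooke springs, Result~\ref{r:main} thus holds with arbitrary smooth external forces in both flights, including nonlinear drag.

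\subsection{Necessity of the Assumptions}
\begin{result}\label{r:converse}
Consider a connected flight under a rough thrust, in which every spring is proportional or non-proportional. It is identifiable if and only if the non-proportional springs connect all its nodes.
\end{result}

\begin{proof}
Sufficiency is Result~\ref{r:main}. Suppose that the set $\mathcal S$ of nodes reached from node $1$ by non-proportional springs is not $\cI$. Then $\psi_{ij}$ is constant for $i\notin\mathcal S$ and $j\in\mathcal S$. Translate all nodes outside $\mathcal S$ by a constant $b\ne0$, small enough to avoid collisions. Replace the external forces by
\begin{align*}
&h_i(t,p-b,v)+\textstyle\sum_{j\in\mathcal S}\psi_{ij}\,b, && i\notin\mathcal S,\\
&h_j(t,p,v)-\textstyle\sum_{i\notin\mathcal S}\psi_{ij}\,b, && j\in\mathcal S.
\end{align*}
This is a connected flight with the same data. The sum of its positions has changed, so it is not equivalent to the first.
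\end{proof}

\textit{Remark} Proportional springs can hide structure even when gravity is the only external force. Two equal masses hung from the UAV by equal proportional springs act as one double mass at their midpoint. The other assumptions of Result~\ref{r:main} cannot simply be removed either. If collisions were allowed, a node could be split into two coincident halves. If $u$ were smooth, a lone UAV with external force $m_1\ddot p_1(t)-u(t)$ would reproduce the data.

\section{Stable Identification of Hooke Nets}\label{sec:hooke}
We now turn to finite and noisy data. A \emph{Hooke net} has a connected graph with edge set $\mathcal E$, the laws~\eqref{eq:hooke} on its edges, and the external forces $h_i=-m_ige_3-c_iv_i$. Here $g$ is the gravitational acceleration, $e_3$ is the vertical unit vector, and $c_i\in\R$. For a given graph, the unknowns
\[
\theta=\bigl(m_i,\ c_i,\ k_{ij},\ l_{ij},\ p_i(0),\ v_i(0)\bigr)
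\]
range over an open subset of $\R^{8n+2|\mathcal E|}$, with the $p_i(0)$ distinct. For a continuous thrust, the position $p_1(t;\theta)$ is smooth in $\theta$ as long as there are no collisions. We write $\delta$ for the first variation in a direction $\delta\theta$.

\begin{result}\label{r:linear}
Consider a flight of a Hooke net under a rough thrust. If $\delta p_1=0$ on $[0,T]$, then $\delta\theta=0$.
\end{result}

\begin{proof}
Form $z$, $X$, and $Y_s$ as before, now for one net, and include $m_i,c_i,k_{ij},l_{ij}$ in $z$ as constant states. The \emph{lift} of a field $W$ is the field $\hat W=(W,DW\,\delta z)$ on the space of pairs $(z,\delta z)$. Lifting commutes with brackets, and $\hat W(\delta F)=\delta(WF)$ for every smooth $F$. A constant field is identified with its lift. The curve $(z(t),\delta z(t))$ solves~\eqref{eq:sys} for the lifted fields, and tangency now refers to this curve.

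Call node $j$ \emph{fixed} if $\delta p_j=0$ on $[0,T]$ and every $\xi\cdot\partial_{v_j}$ is tangent.
\begin{enumerate}
\item The lift of $\xi\cdot\partial_{v_1}/m_1$ is tangent. Applying it to $\delta v_1$ gives $\delta m_1=0$, so node $1$ is fixed.

\item Let $j$ be fixed, and use the earlier notation with $\cJ=\cI\setminus\{j\}$. The $\partial_{\delta v_j}$ component of a tangent field vanishes along the curve. So if $W$ has a tangent lift, it still has one after its $\partial_{v_j}$ component is deleted. As in~\eqref{eq:seed} and~\eqref{eq:der}, it follows that $P^j_\xi=\xi\cdot\partial_{p_j}$ and $\hat W_\varphi$ are tangent, where
\[
\varphi_\al=(\nu\cdot d)^qA_\al,\qquad A_\al=\psi_\al^{(q-1)}/m_\al,
\]
$\nu$ is null, and $q=n^2+2$. For a neighbor $i$ of $j$, $A_i$ is a nonzero multiple of $\rho^{1/2-q}$. The eigenvalues $qA_i$ and $(1-q)A_i$ of $B_i$ are thus nonzero.

Call a time \emph{regular} if the $d_\al$ are pairwise non-parallel and no spring at $j$ has its rest length. By the two facts in step~\ref{st:times} of the proof of Result~\ref{r:main}, regular times are dense.

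\item Apply the lift of $[W_\varphi,X]$ to $\delta a_j$. Put $M_\al=K_\al B_\al/m_j$. By~\eqref{eq:hor} and~\eqref{eq:B},
\[
0=\delta\sum_{\al}(\nu\cdot d_\al)^{q-1}M_\al\nu
=\sum_\al(\nu\cdot d_\al)^{q-2}\,b_\al(\nu),
\]
where
\[
b_\al(\nu)=(q-1)(\nu\cdot\delta d_\al)M_\al\nu+(\nu\cdot d_\al)\,\delta M_\al\,\nu .
\]
At a regular time, Lemma~\ref{l:null}, applied to each component, gives $b_i(\nu)=0$ for all null $\nu$.

For a neighbor $i$, choose $\nu$ whose real and imaginary parts form an orthonormal basis of $d_i^\perp$. Then $\nu$ is null, $\nu\cdot d_i=0$, and $M_i\nu=q\psi_iA_i\nu/m_j\ne0$. Therefore $\nu\cdot\delta d_i=0$, that is, $d_i\times\delta d_i=0$. By continuity, this holds at all times. Applying $P^j_\xi$ gives $\xi\times\delta d_i=0$ for all $\xi$. Hence $\delta p_i=0$ on $[0,T]$.

\item Now $\delta v_i=0$ for all neighbors $i$ of $j$. All $\delta z$ components of the tangent field $\hat W_\varphi$ therefore vanish along the curve. At regular times, the argument for~\eqref{eq:class} gives $(B_i\xi)\cdot\partial_{v_i}\in\cT(t)$. By Lemma~\ref{l:tangent}(i), each neighbor is fixed. By induction, all nodes are fixed, and the initial state has zero variation.

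\item For an edge $\{i,j\}$, apply $P^j_\xi$ to $\delta a_i$ and $P^i_\xi$ to $\delta a_j$. Since the positions have zero variation, we obtain $\delta(\psi_{ij}/m_i)=\delta(\psi_{ij}/m_j)=0$. At a time when $\psi_{ij}\ne0$, this gives $\delta m_i/m_i=\delta m_j/m_j$. Hence all $\delta m_i$ vanish, and
\[
\delta k_{ij}-\delta(k_{ij}l_{ij})/\|p_i-p_j\|=0 .
\]
The length is not constant, so $\delta k_{ij}=\delta l_{ij}=0$. Applying $\xi\cdot\partial_{v_i}$ to $\delta a_i$ gives $\delta c_i=0$.
\end{enumerate}
\end{proof}

For two Hooke nets, consider the relabelings that fix node $1$ and turn the graph of $\theta'$ into that of $\theta$. Let $\dist(\theta,\theta')$ be the least value of $\min\{1,\|\theta-\theta'\|\}$ over these relabelings, and let it be $1$ if there is none.

A \emph{compact family} $\cK$ is a finite union of compact sets of unknowns, possibly for different graphs. Let $D$ be the largest value of $8n+2|\mathcal E|$ in $\cK$. Let $\cU_\cK$ be the set of continuous thrusts under which no net of $\cK$ has a collision on $[0,T]$. It is open in the uniform norm, and it contains any given thrust if $T$ is small enough.

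\begin{result}\label{r:stable}
For every compact family $\cK$ of Hooke nets, there is an open dense subset $\cU_\cK^*$ of $\cU_\cK$, containing all its rough thrusts, with the following properties.

(i) For each $u\in\cU^*_\cK$, there are times $t_1,\dots,t_S$ and a constant $C$ such that, for all $\theta,\theta'\in\cK$,
\begin{equation}\label{eq:lip}
\dist(\theta,\theta')\le C\max_{s}\|p_1(t_s;\theta)-p_1(t_s;\theta')\| .
\end{equation}

(ii) If $u\in\cU^*_\cK$ is a polynomial, then almost every choice of $S=2D+1$ times in $(0,T)$ satisfies~\eqref{eq:lip} for some $C$.

Moreover, for every $u$ outside a meager subset of $C^\infty([0,T],\R^3)$, any two flights of Hooke nets, of any sizes, with thrust $u$ and the same $p_1$ coincide up to relabeling.
\end{result}

\begin{proof}
Let $\cU^*_\cK$ consist of the $u\in\cU_\cK$ such that, for all $\theta,\theta'\in\cK$,
\begin{itemize}
\item[(A)] $p_1(\cdot;\theta)=p_1(\cdot;\theta')$ implies $\dist(\theta,\theta')=0$;
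\item[(B)] $\partial_\theta p_1(\cdot;\theta)\,\delta\theta=0$ implies $\delta\theta=0$.
\end{itemize}
By Results~\ref{r:main} and~\ref{r:linear}, this set contains the rough thrusts of $\cU_\cK$, so it is dense. Below we use that $p_1$ and $\partial_\theta p_1$ are jointly continuous in $(t,\theta,u)$.
\begin{enumerate}
\item\label{st:compact} Let $u\in\cU^*_\cK$. We claim that, for some $N$, \eqref{eq:lip} holds with $C=S=N$ and $t_s=sT/N$, for all thrusts of $\cU_\cK$ within $1/N$ of $u$. Otherwise there are $u_N\to u$ and $\theta_N,\theta_N'\in\cK$ whose samples differ by less than $\dist(\theta_N,\theta_N')/N$. Pass to a subsequence with $\theta_N\to\theta$ and $\theta_N'\to\theta'$. The limits give the same $p_1$. By (A), after a fixed relabeling of the $\theta_N'$, we have $\theta'=\theta$.

Along a further subsequence, $(\theta_N-\theta_N')/\|\theta_N-\theta_N'\|$ tends to a unit vector $\delta\theta$. The corresponding difference quotients of $p_1$ tend uniformly to $\partial_\theta p_1(\cdot;\theta)\,\delta\theta$. They are smaller than $1/N$ on a grid of mesh $T/N$, so the limit is zero. This contradicts (B).

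The claim proves (i) and shows that (A) holds near $u$. Condition (B) also holds near $u$, by compactness of $\cK$ and of the unit spheres. Hence $\cU^*_\cK$ is open.

\item For (ii), we follow the dimension count of~\cite{sontag}. Let $F(y,t)$ be either $\|p_1(t;\theta)-p_1(t;\theta')\|^2$ with $y=(\theta,\theta')$, or $\|\partial_\theta p_1(t;\theta)\,\delta\theta\|^2$ with $y=(\theta,\delta\theta)$. Here $y$ ranges over finitely many open sets of dimension at most $2D$. For polynomial $u$, the function $F$ is smooth, and analytic in $t$.

If $F(y,\cdot)\not\equiv0$, each of its zeros is a simple zero of some $\partial_t^qF(y,\cdot)$. By the implicit function theorem, all such zeros lie on countably many smooth graphs $t=\tau(y)$. Consider the tuples $(t_1,\dots,t_{2D+1})$ made of zeros of one such $F(y,\cdot)$. They lie in countably many smooth images of sets of dimension at most $2D$, so they have measure zero. For every other tuple, (A) and (B) hold for the sampled positions. The argument of step~\ref{st:compact}, with the thrust and the times held fixed, then gives~\eqref{eq:lip}.

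\item Any smooth $u\in\cU_\cK$ can be approximated in $C^r$, for every $r$, by rough thrusts. As $\cU^*_\cK$ is open, it can also be approximated by polynomials in $\cU^*_\cK$. The smooth thrusts in $\cU_\cK\setminus\cU^*_\cK$ thus form a nowhere dense subset of $C^\infty$. Take the union of these subsets over the countably many $\cK$ made of two closed balls with rational centers and radii. This union is meager. Any two Hooke nets without collisions under $u$ lie in one such $\cK$ with $u\in\cU_\cK$. If $u$ is outside the union, (A) applies.
\end{enumerate}
\end{proof}

\textit{Remark} Suppose that the true net lies in $\cK$ and that each position sample has an error of at most $\varepsilon$. By~\eqref{eq:lip}, every model in $\cK$ that fits the samples within $\varepsilon$ is at distance at most $2C\varepsilon$ from the true net. If $2C\varepsilon<1$, it has the correct number of nodes and the correct graph.

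\section{Discussion}
The information comes from the geometry of the springs. A Hooke spring is linear in its elongation, but its force is a nonlinear function of the positions, with rotational symmetry about each end. Lemma~\ref{l:null} separates the contributions of different centers of symmetry. A matched node can therefore reveal all its neighbors, and each of them then serves as a new probe.

The cable of~\cite{source} has six nodes. A cable of that size hanging from one UAV has $D=58$ unknowns, initial state included. Under the assumptions of Result~\ref{r:stable}(ii), $117$ samples of the UAV position determine them. With exact samples, the least-squares cost on $\cK$ has a single global minimizer up to relabeling, and its Hessian there is positive definite by (B). Other local minima are not excluded.

The results have limits. Result~\ref{r:main} uses exact data at arbitrarily fine time scales. Result~\ref{r:stable} tolerates position noise, but it gives no estimate of $C$, which we expect to be very large for long cables, short flights, or weak excitation. The lumped model is taken to be exact. Internal damping, bending stiffness, and contact are not covered.

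\section{Conclusions}
This work showed that the thrust and position of one UAV determine a lumped elastic net and its motion, provided that the thrust is rough, no masses collide, and non-proportional springs connect the net. For compact families of Hooke nets under gravity and viscous drag, the identification is Lipschitz stable from finitely many samples, for an open dense set of collision-free thrusts. Estimates of the stability constant, the design of flights that make it small, and efficient reconstruction algorithms remain open.

\end{document}
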